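\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{prbm}{Problem}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}

\title{\LARGE \bf
Practical Stability of Greedy Spiking Control for Periodic LTV Systems: A Level-Set Proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surov and Sumenkov recently showed that a periodic linear time-varying (LTV) system is practically stabilized by fixed-amplitude spikes, fired greedily with respect to a positive definite solution of a periodic Riccati equation. We give a more elementary proof under the same hypotheses. We keep their Lyapunov function and replace the Gr\"onwall--Bellman argument by a classical observation: above a fixed level, the function falls at least at a constant rate. The resulting estimate gives uniform stability of a ball, finite-time entry into it, and an accuracy proportional to the spike amplitude. It also implies the original exponential bound with the same constants. The estimate holds for as long as a solution exists. A scalar example shows that this qualification is unavoidable for the original firing rule, and a positive firing margin removes it.
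\end{abstract}

\section{INTRODUCTION}

A spiking controller acts on a plant through impulses of fixed size and chooses only their signs and timing. Such impulses cannot correct arbitrarily small errors, so the natural goal is \emph{practical stability}: the state should settle in a neighborhood of the target that shrinks with the spike amplitude.

Two design methods come with guarantees of this kind. In the \emph{emulation-based} method, integrate-and-fire neurons imitate a stabilizing analog feedback; see~\cite{petri} for linear time-invariant (LTI) plants and~\cite{eilers} for nonlinear ones. In the \emph{greedy} method, a neuron fires when its spike would improve a cost function. This principle is used in spike coding networks~\cite{boerlin} and was applied to LTI control in~\cite{agliati,heemels}. Meskin~\cite{meskin} treats a clocked nonlinear version by a recursion from one clock tick to the next.

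Motivated by orbital stabilization of underactuated robots, Surov and Sumenkov~\cite[Theorem~1]{surov} carried the greedy design of Heemels et al.~\cite{heemels} over to periodic LTV systems. Their proof first computes how a quadratic function $V$ changes in flows and at spikes. It then compares two quadratic forms to obtain a linear differential inequality for $V$, solves it by the Gr\"onwall--Bellman inequality, continues the estimate across the spikes, and deduces finite-time entry into a ball from exponential convergence. We know of no other proof of the periodic theorem.\footnote{We know~\cite{heemels} only through the accounts in~\cite{surov,meskin}, and make no comparison with its proof for LTI plants.}

This paper keeps the first computation and replaces the later steps by one observation. The flow states at which $V$ fails to fall at a prescribed constant rate form a bounded set, so they lie below a fixed level of $V$. That level is reached in bounded time and is never crossed upward. No comparison lemma, exponential estimate, or limit is needed. The original proof is already short, so the saving is modest. The level-set principle itself is the classical one for ultimate boundedness~\cite{lasalle}, \cite[Sec.~4.8]{khalil}, and we prove the instance we use. Like the theorem of~\cite{surov}, our result concerns the linearized dynamics, and it bounds each solution on its domain of existence.

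Section~II fixes the model and the notion of stability. Section~III contains the theorem and its proof. Section~IV uses two scalar examples to discuss sharpness and existence of solutions, and Section~V summarizes.

\section{Problem Statement}

Near a $T$-periodic orbit of a robot with one actuator, transverse linearization~\cite{banaszuk,surov} leads to the model
\begin{equation}
\label{eq:ltv}
    \frac{d\xi}{d\tau}=A(\tau)\xi+B(\tau)w .
\end{equation}
Here $\tau$ is the phase along the orbit, $\xi\in\mathbb{R}^{d}$ is the deviation from it, and the scalar input $w$ is a train of Dirac impulses of weights $\pm a$, $a>0$. In what follows, $A(\tau)\in\mathbb{R}^{d\times d}$ and $B(\tau)\in\mathbb{R}^{d}$ are any continuous $T$-periodic functions for which the Riccati equation
\begin{equation}
\label{eq:ricc}
    \frac{dP}{d\tau}+A^{\top}P+PA=\frac{1}{r}PBB^{\top}P-Q,
\end{equation}
with given $Q=Q^{\top}>0$ and $r>0$, has a symmetric, positive definite, $T$-periodic solution $P(\tau)$. The stabilizing solution assumed in~\cite{surov} has these properties. By continuity and periodicity, $p_{\min}\mathbf{I}\leq P(\tau)\leq p_{\max}\mathbf{I}$ for some constants $p_{\min},p_{\max}>0$.

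Stability is understood in the sense of Chaillet and Lor\'ia~\cite{chaillet}, with $a$ as the tuning parameter.

\begin{defn}
\label{def:ps}
Let $\Delta>\rho>0$. The ball $\mathbf{B}_{\rho}(0)$ is \emph{uniformly asymptotically stable} on $\mathbf{B}_{\Delta}(0)$ if there are a class $\mathcal{K}_{\infty}$ function $\eta$ and a continuous nonincreasing function $\sigma$ tending to zero such that, for every $\tau_0$, every solution with $\|\xi(\tau_0)\|\leq\Delta$ satisfies
\[
    \|\xi(\tau)\|\leq\rho+\min\left\{\eta\left(\|\xi(\tau_0)\|\right),\,\sigma(\tau-\tau_0)\right\}
\]
at all $\tau\geq\tau_0$ in its domain. The trivial solution is \emph{practically stable} if, for all $\Delta>\rho>0$, this property holds for some $a>0$.
\end{defn}

\begin{prbm}
Show, using elementary calculus only, that the greedy firing rule of~\cite{surov} makes the trivial solution of~\eqref{eq:ltv} practically stable.
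\end{prbm}

\section{Greedy Spiking Control of the Transverse Dynamics}

\subsection{The hybrid closed loop}

The controller has two neurons, $i\in\{0,1\}$, with firing functions
\[
    \phi_i(\tau,\xi):=(-1)^{i}\,2a\,\xi^{\top}PB+a^{2}B^{\top}PB .
\]
Neuron $i$ fires as soon as $\phi_i\leq0$. The closed loop therefore obeys
\begin{align}
    \frac{d\xi}{d\tau}&=A\xi, && \text{with}\quad \phi_0\geq0,\ \phi_1\geq0, \label{eq:flow}\\
    \xi^{+}&=\xi+(-1)^{i}aB, && \text{with}\quad \phi_i\leq0. \label{eq:jump}
\end{align}
As usual for hybrid systems~\cite{goebel}, a \emph{solution} is any finite or infinite sequence of consecutive flow intervals~\eqref{eq:flow} and spikes~\eqref{eq:jump}. Several spikes may occur at one instant, and the bounds below then apply to each state visited at that instant. Allowing equality in~\eqref{eq:flow} only enlarges the set of solutions considered in~\cite{surov}.

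\subsection{Level-set proof for periodic LTV systems}

Put $V(\tau,\xi):=\xi^{\top}P(\tau)\xi$, and write $V(\tau)$ for its value along a solution. For $\varepsilon>0$, define
\begin{align*}
    C&:=\frac{a^{2}}{4r}\max_{\tau}\left(B^{\top}PB\right)^{2},\\
    L_{\varepsilon}&:=\max\left\{V(\tau,\xi)\mid\tau\in\mathbb{R},\ \xi^{\top}Q\xi\leq C+\varepsilon\right\}.
\end{align*}
Both maxima exist, because $B$ and $P$ are continuous and periodic and $Q>0$.

\begin{thm}
\label{thm:main}
Let $A,B,P,Q,r$ be as in Section~II. For all $a>0$ and $\varepsilon>0$, every solution of~\eqref{eq:flow}--\eqref{eq:jump} starting at $\tau_0$ satisfies
\begin{equation}
\label{eq:main}
    V(\tau)\leq\max\left\{L_{\varepsilon},\ V(\tau_0)-\varepsilon(\tau-\tau_0)\right\}
\end{equation}
throughout its domain. Moreover, there is $c>0$, independent of $a$, such that $\mathbf{B}_{ca}(0)$ is uniformly asymptotically stable on every larger ball. In particular, the trivial solution is practically stable.
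\end{thm}

\begin{proof}
A spike changes $V$ by
\[
    V\left(\tau,\xi+(-1)^{i}aB\right)-V(\tau,\xi)=\phi_i\leq0 .
\]
In a flow, $\phi_0,\phi_1\geq0$ means $|\xi^{\top}PB|\leq\frac{a}{2}B^{\top}PB$, so~\eqref{eq:ricc} gives
\begin{equation}
\label{eq:rate}
    \frac{dV}{d\tau}=\frac{1}{r}\left(\xi^{\top}PB\right)^{2}-\xi^{\top}Q\xi\leq C-\xi^{\top}Q\xi .
\end{equation}
By the definition of $L_{\varepsilon}$, the right-hand side is less than $-\varepsilon$ whenever $V>L_{\varepsilon}$. Hence neither a flow nor a spike can lift $V$ above $L_{\varepsilon}$. If $V(\tau)>L_{\varepsilon}$, then $V$ has therefore been above $L_{\varepsilon}$ since $\tau_0$, and has lost at least $\varepsilon(\tau-\tau_0)$. This proves~\eqref{eq:main}.

Now take $\varepsilon=a^{2}$. Since $C+\varepsilon$ is proportional to $a^{2}$, the scaling $\xi\mapsto a\xi$ shows that $L_{\varepsilon}=p_{\min}c^{2}a^{2}$ with $c>0$ independent of $a$. By~\eqref{eq:main},
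\[
    \|\xi(\tau)\|^{2}\leq\max\left\{c^{2}a^{2},\
    \frac{p_{\max}\|\xi(\tau_0)\|^{2}-a^{2}(\tau-\tau_0)}{p_{\min}}\right\}.
\]
Thus Definition~\ref{def:ps} holds with $\rho=ca$, $\eta(s)=s\sqrt{p_{\max}/p_{\min}}$ and $\sigma(s)=\sqrt{\max\{0,\,p_{\max}\Delta^{2}-a^{2}s\}/p_{\min}}$. Any prescribed $\rho$ is obtained with $a=\rho/c$.
\end{proof}

The next two remarks are not needed for the theorem. They show that~\eqref{eq:main} also contains the quantitative bounds derived inside the original proof. These use the constant $k:=\lambda_{\min}(Q)/p_{\max}$. Since $kV\leq\xi^{\top}Q\xi$, we have $L_{\varepsilon}\leq(C+\varepsilon)/k$.

\begin{rem}[Ultimate radius]
\label{rem:radius}
Given $\rho>\sqrt{C/(kp_{\min})}$, choose $\varepsilon=kp_{\min}\rho^{2}-C$. Then $L_{\varepsilon}\leq p_{\min}\rho^{2}$, so $\|\xi(\tau)\|\leq\rho$ at all $\tau\geq\tau_0+V(\tau_0)/\varepsilon$ in the domain of the solution.
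\end{rem}

\begin{rem}[Exponential rate]
Let $E:=\max\{0,\,V-C/k\}$. Consider a piece of a solution of duration $h$, with initial value $E_0$ and final value $E_1$. By~\eqref{eq:main},
\[
    E_1\leq\max\{\varepsilon/k,\ E_0-\varepsilon h\}\quad\text{for all }\varepsilon>0 .
\]
Taking $\varepsilon=kE_0/(1+kh)$, or $\varepsilon\to0$ if $E_0=0$, gives $E_1\leq E_0/(1+kh)$. Divide $[\tau_0,\tau]$ into $N$ equal pieces and let $N\to\infty$. This yields $E(\tau)\leq E(\tau_0)e^{-k(\tau-\tau_0)}$, and hence the bound of~\cite{surov},
\[
    V(\tau)\leq V(\tau_0)e^{-k(\tau-\tau_0)}+\frac{C}{k},
\]
across any number of spikes.
\end{rem}

\section{EXAMPLES}

\subsection{Integrator: the ultimate radius is attained}

Let $d=1$, $A=0$ and $B=Q=r=1$. The stabilizing solution of~\eqref{eq:ricc} is $P=1$, so we may take $p_{\min}=p_{\max}=k=1$, and $C=a^{2}/4$. Remark~\ref{rem:radius} gives every radius larger than $a/2$. Each constant $\xi$ with $|\xi|<a/2$ is a solution without spikes, so no radius smaller than $a/2$ is possible.

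The proof in~\cite{surov} prints the threshold radius as $C/(kp_{\min})$. This example, with $a<2$, shows that the square root in Remark~\ref{rem:radius} is required.

\subsection{Unstable plant: existence of solutions}

Let $d=1$, $A=B=r=1$ and $Q=3$. The stabilizing solution is $P=3$, and flow is permitted only for $|\xi|\leq a/2$. A solution starting in $(0,a/2)$ reaches $a/2$ in finite time. One neuron then sends it to $-a/2$, and the other sends it back. From either point the flow would leave the permitted interval at once, so $\tau$ cannot advance.

Consequently, the hypotheses of Theorem~\ref{thm:main} do not imply that solutions exist for all $\tau\geq\tau_0$. The theorem, here and in~\cite{surov}, has to be read on the domain of each solution. Such alternating firing is known in spike coding networks as the ping-pong effect, and the usual remedy is to charge a cost per spike~\cite{boerlin}; the greedy rule of~\cite{meskin} also includes such a cost. The proof above covers this modification.

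\begin{claim}
Under the assumptions of Theorem~\ref{thm:main}, fix $\mu>0$ and let neuron $i$ fire as soon as $\phi_i\leq-\mu a^{2}$. Then every initial condition gives a solution defined for all $\tau\geq\tau_0$, with finitely many spikes on each bounded interval. The conclusions of Theorem~\ref{thm:main} hold with
\[
    C:=\frac{a^{2}}{4r}\max_{\tau}\left(B^{\top}PB+\mu\right)^{2}.
\]
\end{claim}

\begin{proof}
In a flow we now have $|\xi^{\top}PB|\leq\frac{a}{2}(B^{\top}PB+\mu)$. So~\eqref{eq:rate} holds with the new $C$, which is still proportional to $a^{2}$, and the proof of Theorem~\ref{thm:main} applies unchanged.

Each spike lowers $V$ by at least $\mu a^{2}$, while $dV/d\tau\leq C$ in flows. Since $V\geq0$, the interval $[\tau_0,\tau]$ contains at most
\[
    \frac{V(\tau_0)+C(\tau-\tau_0)}{\mu a^{2}}
\]
spikes. When neither neuron fires, the state follows a linear differential equation, either forever or until the next spike. The solution therefore extends to all $\tau\geq\tau_0$.
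\end{proof}

\section{CONCLUSIONS}

The practical stability theorem of Surov and Sumenkov follows from two facts: spikes never raise $V$, and above a fixed level flows lower it at least at a constant rate. The resulting estimate~\eqref{eq:main} holds on the domain of every solution and implies both the ultimate bound and the exponential rate of the original analysis. Solutions of the original firing rule may stop at a finite phase, whereas with a positive firing margin they exist for all $\tau\geq\tau_0$. Stability of the nonlinear transverse dynamics, which~\cite{surov} leaves open, is not addressed here.

\end{document}
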